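# The Value of Reservations in Peak-Minimizing Online EV Charging: Sharp Asymptotics for Known and Unknown Lead Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator must charge electric vehicles (EVs) by their deadlines over $T$ time slots, with no per-vehicle rate limit, while keeping its peak consumption low. Zhao, Lin and Chen showed that if a known fraction of the demand is reserved a known time in advance, the optimal competitive ratio is the largest value of $T$ linear programs. We determine the asymptotics of this ratio for every guaranteed distribution of lead times, allowing randomized algorithms. Let $\Lambda$ be the logarithm of the ratio of $T$ to an explicit effective lead time. As $\Lambda\to\infty$, the optimal ratio is $e-e\pi^2/(2\Lambda^2)+O(\Lambda^{-3})$, uniformly in $T$ and in the distribution. We then remove the assumption that the distribution is known. An algorithm with no parameters meets every deadline on every input and has ratio at most $e-(1-o(1))\,e/(8\Lambda^2)$ for all distributions at once. The constant $e/8$ cannot be increased. We also find the first-order behavior when reservation is nearly complete, and an exact formula for a precise look-ahead of at least $(2-\sqrt3)T$ slots.**

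## I. Introduction

Large electricity customers often pay for their highest consumption in a billing period as well as for their total energy. An aggregator of EVs can lower this charge by shifting load, because a vehicle is usually parked for longer than it needs to charge. The difficulty is that the aggregator must act before it has seen all the requests.

With full knowledge of the future, the problem is solved by the algorithm of Yao, Demers and Shenker [2]. With none, the optimal competitive ratio (CR) on an unbounded horizon is $e$. This was shown by Bansal, Kimbrel and Pruhs [3]; see also Devanur et al. [4]. For a finite horizon, Hunsaker et al. [5] compute the optimal CR by linear programming.

Zhao, Lin and Chen [1] introduced an intermediate model, in which at least a fraction $p$ of the demand is reserved $L$ slots ahead. Their main theorem says that the Estimated Peak Scaling (EPS) algorithm is optimal, with a CR $\eta^*$ given by $T$ linear programs. Their later work [6], [7] treats interval forecasts, and again obtains the optimal CR by numerical optimization.

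These results leave two questions open. First, how large is $\eta^*$ as a function of the reservation parameters? To our knowledge, even its rate of convergence to $e$ without reservations has not been determined. Second, can reservations be exploited when their parameters are unknown? EPS needs the parameters in advance, and it can miss deadlines if customers reserve less than expected.

We study both questions for arbitrary distributions of lead times. Since EPS is optimal in the model of [1], its ratio cannot be lowered there. We strengthen the theorem of [1] in three other ways.

1. **A sharp formula** (Theorems 3 and 5). For an elementary increasing function $\Phi$ and an absolute constant $C$, we prove $\Phi(\Lambda-C)\le\eta^*\le\Phi(\Lambda+9)$ whenever $\Lambda\ge C$. In the model of [1], with $p>0$ and $1\le L<T$, this gives, as $\Lambda\to\infty$,
$$\eta^*=e-\frac{e\pi^2}{2\Lambda^2}+O(\Lambda^{-3}),\qquad \Lambda=\ln\frac{T}{\max\{1,\,pL/D^2\}},\quad D=1+\min\Big\{\ln\frac1p,\ln\frac TL\Big\}.$$
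2. **An algorithm with no parameters** (Theorems 8 and 9). If one algorithm must serve all distributions, the best possible constant in place of $e\pi^2/2$ is exactly $e/8$. Our algorithm attains it, does not need $T$, and never misses a deadline.
3. **Nearly complete reservation** (Theorem 10). We prove $\eta^*=1+\sigma+O(\sigma^2)$ as $\sigma\to0$, where $\sigma$ is an explicit measure of the missing information. We also find $\eta^*$ exactly when $p=1$ and $L\ge(2-\sqrt3)T$.

Our upper bounds refine the arguments of [3], [4], which compare intervals whose lengths differ by the fixed factor $e$. We let this factor vary according to a delay differential equation. The constant $1/8$ and the test function $e^{-r}\sqrt r$ are familiar from the oscillation theory of such equations [8], [9]. Corrections of order $1/\ln^2$ also occur in de Bruijn's finite form of Carleman's inequality [10] and in bounded search on a line [11]. Our proofs do not use the theorems of [8]–[11].

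Section II gives the model, and Section III reviews EPS. Sections IV and V treat known and unknown lead times. Section VI discusses nearly complete reservation and numerical values. The remaining proofs are in Section VII.

## II. System Model

Time is divided into slots $1,\dots,T$. A job has an arrival slot, a deadline slot and an energy demand. The demand may be split arbitrarily among the slots from arrival to deadline, inclusive. Each job is announced an integer number $k\ge0$ of slots before it arrives, possibly before slot 1. We call $k$ its *lead time*.

For a job sequence $J$, let $J(t)$ be the set of jobs announced by slot $t$. An online algorithm chooses the energy $E_t$ of slot $t$ from $J(t)$ alone. Its cost is $\max_tE_t$. We use two known facts.

* **(F1)** [2] The offline optimum $\mathrm{OPT}(J)$ is the maximum, over intervals $I$ of slots, of the total demand of the jobs whose windows lie in $I$, divided by $|I|$.
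* **(F2)** [1, Lemma 6] Earliest-deadline-first service meets all deadlines if and only if, for every interval $I$, $\sum_{t\in I}E_t$ is at least the total demand of the jobs whose windows lie in $I$.

A *profile* is a sequence $1=P(0)\ge P(1)\ge\dots\ge P(T-1)\ge0$. We put $P(k)=1$ for $k<0$ and $P(k)=0$ for $k\ge T$. A job sequence *obeys* $P$ if the following holds for all $i,j,k$: among the jobs with arrival $i$ and deadline at most $j$, those with lead time at least $k$ carry at least a fraction $P(k)$ of the demand.

The model of [1] corresponds to the *two-tier* profile, with $P(k)=p$ for $1\le k\le L$ and $P(k)=0$ for $k>L$. We call the case $p=1$ *look-ahead $L$*.

An algorithm has CR $\eta$ for $P$ if, on every sequence $J$ obeying $P$, it meets all deadlines and has expected cost at most $\eta\,\mathrm{OPT}(J)$. A randomized algorithm must meet the deadlines with probability one, and $J$ is fixed in advance. Let $\eta^*=\eta^*(T,P)$ be the optimal CR when $T$ and $P$ are known.

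We summarize a profile by
$$m=\sum_{k=0}^{T-1}P(k),\qquad a=\max\Big\{1,\ \max_{k\ge1,\,P(k)>0}\frac{kP(k)}{D_k^2}\Big\},\qquad \Lambda=\ln\frac Ta, \tag{1}$$
where
$$D_k=1+\min\{\ln(1/P(k)),\ \ln(T/k)\}.$$
Thus $m-1$ is the guaranteed mean lead time, and $1\le a\le m\le T$. We call $a$ the *effective lead time*. For a two-tier profile with $pL>0$, the inner maximum is attained at $k=L$.

## III. What the Linear Program Leaves Open

### A. Review of the EPS Algorithm

EPS with factor $\eta$ sets $E_t=\eta\,\mathrm{OPT}(J(t))$ and serves the earliest deadline first. To analyze it, we count slots backward from the end of an interval of length $n$. Let $x_u\ge0$ be the demand that arrives when $u$ slots remain, including the current one, and put
$$b_u=\max_{1\le v\le n}\frac1v\sum_{i=1}^vP(u-i)\,x_i,\qquad u=1,\dots,n. \tag{2}$$

**Lemma 1.** *For both deterministic and randomized algorithms,*
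$$\eta^*=\max_{n\le T}\ \sup_{x\ne0}\ \frac{\sum_ux_u}{\sum_ub_u}. \tag{3}$$
*EPS with any factor $\eta\ge\eta^*$ has CR $\eta$ for $P$.*

*Proof:* See Section VII-A. ∎

For two-tier profiles and deterministic algorithms, this is Theorems 4 and 5 of [1]. The extension follows their argument, and the role of randomization in such problems was already examined in [5].

Formula (3) does not show how $\eta^*$ depends on $P$. Moreover, EPS relies on $P$ being correct. If all jobs are expected to be known at the start, it uses the factor 1. Should two unit jobs with deadline 2 then arrive unannounced in slots 1 and 2, it supplies only $1/2+1$ units.

### B. A Continuous Description of the Demand

A *demand curve of length $n$*, for real $n>0$, is a nondecreasing Lipschitz function $X$ on $[0,\infty)$ that has $X(0)=0$ and is constant on $[n,\infty)$. Define
$$\beta(w)=\sup_{v>0}\frac{X(v)-X(w)}{v},\qquad M=\beta(0).$$
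The function $\beta$ is nonnegative and nonincreasing, and it vanishes on $[n,\infty)$. For all $v,w\ge0$,
$$X(v)-X(w)\le v\,\beta(w). \tag{4}$$

Let $\ell$ be a random integer with $\Pr(\ell\ge k)=P(k)$. If $x_i=X(i)-X(i-1)$, then
$$\sum_{i=1}^vP(u-i)x_i=\mathbb E\Big[\big(X(v)-X((u-1-\ell)^+)\big)^+\Big]. \tag{5}$$

Conversely, the *curve of a vector $x$* is the linear interpolation of its partial sums. For this curve, $\beta(u-1)=\max_{u\le v\le n}\frac1v\sum_{i=u}^vx_i$. Hence
$$b_u\ge\beta(u-1),\qquad b_u\ge P(u-1)\,M. \tag{6}$$

## IV. The Optimal Ratio for a Known Profile

For $\lambda\ge0$, let $\theta\in(0,\pi/2]$ satisfy $\pi\cot\theta=\lambda$, and define
$$\Phi(\lambda)=\frac{\sin\theta}{\theta}\,e^{\theta\cot\theta}.$$
Both factors decrease in $\theta$, so $\Phi$ increases to $e$. Since $\Phi=e\,(1-\theta^2/2+O(\theta^4))$,
$$\Phi(\lambda)=e-\frac{e\pi^2}{2\lambda^2}+O(\lambda^{-4})\qquad(\lambda\to\infty). \tag{7}$$
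All implied constants in this section are absolute.

### A. Lower Bound

The next lemma supplies the hard instances.

**Lemma 2.** *Let $0<A\le T$ and $\lambda=\ln(T/A)$. There are a demand curve $X$ of length $T$ with $X'\le1$, and a nonincreasing function $g\ge\beta$ on $[0,T]$ with $g(0)=1$, such that*
$$X(T)\ge\Phi(\lambda)\Big(A+\int_0^Tg\Big). \tag{8}$$
*If $\lambda\ge6$, then in addition:*

*(i) $\int_0^TX'(w)\,w^{-1/2}\,dw=O(\sqrt A)$;*

*(ii) $g(w)\ge A\mu(w)^2/(330\,w)$ for $e^7A\le w\le e^{-4}T$, where $\mu(w)=\min\{\ln(w/A),\ln(T/w)\}$.*

*Proof:* See Section VII-B. ∎

In (8), $\int g$ accounts for the peak estimates without reservations. It remains to show that reservations and the slotting of time add at most $A$.

**Theorem 3.** *For every $T$ and $P$, we have $\eta^*\ge\Phi(\ln(T/m))$. Moreover, there is an absolute constant $C$ such that $\eta^*\ge\Phi(\Lambda-C)$ whenever $\Lambda\ge C$.*

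*Proof:* Take $n=T$ and $x_i=X(i)-X(i-1)$, with $X$ from Lemma 2. By (3) and (8), we have $\eta^*\ge\Phi(\ln(T/A))$ provided that
$$\sum_ub_u\le A+\int_0^Tg. \tag{9}$$
Note that $\sum_{u=1}^Tg(u-1)\le1+\int g$.

By (4) and (5), $b_u\le\mathbb E\,g((u-1-\ell)^+)$. Hence $\sum_ub_u\le\mathbb E\ell+1+\int g=m+\int g$. The choice $A=m$ proves the first claim.

For the second claim, take $A=Ka$, where $K\ge2$ is a large absolute constant. Let $C=6+\ln K$, so that $\lambda=\Lambda-\ln K\ge6$. Treating $v\ge u/2$ and $v<u/2$ separately in (2), and using $x_i\le1$ in the latter case, we get
$$b_u\le g(u-1)+\frac2u\sum_{i<u}P(u-i)x_i+\big(P(\lceil u/2\rceil)-g(u)\big)^+. \tag{10}$$

For $1\le k<T$, we have
$$P(k)\le\frac ak\Big(1+\min\Big\{\ln^+\frac ka,\ \ln\frac Tk\Big\}\Big)^2,\qquad P(k)\le4\sqrt{\frac ak}. \tag{11}$$
The first bound is trivial if $P(k)\le a/k$. Otherwise $\ln(1/P(k))\le\ln(k/a)$, and it follows from (1). The second bound is trivial for $k\le a$. For $k>a$ it follows from the first, since $(1+s)^2\le4e^{s/2}$ for $s\ge0$.

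We have $\sum_{k\ge1}k^{-1/2}/(i+k)\le\pi/\sqrt i$. So, by (11) and Lemma 2(i), the middle terms of (10) sum to at most
$$8\pi\sqrt a\sum_i\frac{x_i}{\sqrt i}=O(\sqrt{aA}).$$

For the last terms of (10), we apply (11) in three ranges.

* For $u<e^7A$, each term is at most $4\sqrt{2a/u}$. These terms sum to $O(\sqrt{aA})$.
* For $u>e^{-4}T$, each term is at most $72a/u$. These terms sum to $O(a)$.
* For the other $u$, we have $\mu(u)\ge4$ and
$$P(\lceil u/2\rceil)\le\frac{2a}u\big(1+\ln K+\mu(u)\big)^2\le\frac{2a}u(2+\ln K)^2\mu(u)^2.$$
By Lemma 2(ii), these terms vanish once $K\ge660(2+\ln K)^2$.

Since $a\ge1$, we conclude that $\sum_ub_u\le\int g+O(a\sqrt K)$. This gives (9) when $K$ is large enough. ∎

### B. A Matching Online Algorithm

We now give an explicit factor with which EPS meets all deadlines.

**Lemma 4.** *Let $X$ be a demand curve of length $n$.*

*(a) For $0<\alpha\le n$,*
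$$X(n)\le\Phi\Big(\ln\frac{\sqrt2\,n}{\alpha}\Big)\Big(\alpha M+\int_0^n\beta\Big).$$

*(b) For $0<L\le n$, $0<p\le1$ and $D=1+\min\{\ln(1/p),\ln(n/L)\}$,*
$$X(n)\le\Phi\Big(\ln\frac{6000\,nD^2}{pL}\Big)\int_0^n\max\{\beta(w),\ pM\,\mathbf 1_{w<L}\}\,dw.$$

*Proof:* See Section VII-C. ∎

**Theorem 5.** *For every $T$ and $P$,*
$$\eta^*\le\min\big\{\Phi(\ln(2\sqrt2\,T)),\ \Phi(\Lambda+9)\big\}.$$
*EPS with the right-hand side as its factor achieves this CR for $P$.*

*Proof:* Fix $n\le T$ and $x$, and let $X$ be the curve of $x$. On each interval $[k,k+1]$, the function $\beta$ is a supremum of affine functions, so it is convex. The trapezoid rule and (6) give
$$\sum_ub_u\ge\sum_{k=0}^{n-1}\beta(k)\ge\frac M2+\int_0^n\beta.$$
Lemma 4(a) with $\alpha=1/2$ proves the first bound. It also proves the second when $a=1$.

If $a>1$, then $a=pL/D_L^2$ for some $1\le L<T$ and $p=P(L)$. Put $L'=\min\{L,n\}$ and $n'=TL'/L\ge n$. Regard $X$ as a curve of length $n'$, and apply Lemma 4(b) to $(n',L',p)$. Since $n'/L'=T/L$, the factor in that lemma is
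$$\Phi(\ln(6000\,T/a))\le\Phi(\Lambda+9).$$
The integrand vanishes for $w>n$. For $0<w\le n$, it is at most $b_{\lceil w\rceil}$ by (6). Thus $X(n)\le\Phi(\Lambda+9)\sum_ub_u$, and Lemma 1 completes the proof. ∎

**Corollary 6.** *As $\Lambda\to\infty$, uniformly over all $T$ and $P$,*
$$\eta^*=e-\frac{e\pi^2}{2\Lambda^2}+O(\Lambda^{-3}).$$
*Along any sequence of horizons and profiles, $\eta^*\to e$ if and only if $m/T\to0$. In that case $e-\eta^*\sim e\pi^2/(2\ln^2(T/m))$.*

*Proof:* The expansion follows from Theorems 3 and 5 and (7). Use $P(k)\le1$ for $k\le a+1$ and (11) for larger $k$. This gives
$$m\le a+2+a\Lambda(1+\Lambda)^2\le3a(1+\Lambda)^3.$$
Therefore
$$\Lambda-3\ln(1+\Lambda)-\ln3\le\ln(T/m)\le\Lambda. \tag{12}$$
The other claims follow from (12), the expansion and Theorem 5. ∎

**Remark 1.** If $k$ attains the maximum in (1), the two-tier profile with $L=k$ and $p=P(k)$ has the same $\Lambda$ as $P$. So, up to $O(\Lambda^{-3})$, a profile is worth exactly as much as its best single tier.

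## V. The Optimal Ratio for an Unknown Profile

We now ask for one algorithm that performs well for every profile at once.

### A. Lower Bound

The adversary can now shorten the lead times gradually. At every moment the past is consistent with a favorable profile, and this forces the algorithm to use a small factor.

**Lemma 7.** *Let $c>e/8$. There are arbitrarily small $\delta>0$ for which some demand curve of length 1 satisfies*
$$X(1)>(1+\delta)\int_0^1\gamma(w)\beta(w)\,dw,\qquad\text{where }\ \gamma(w)=e-\frac{c}{\ln^2(2/(\delta w))}.$$

*Proof:* See Section VII-D. ∎

For look-ahead $L\ge1$, we have $\Lambda=\ln(T/L)$.

**Theorem 8.** *Fix $c>e/8$ and $R>1$. For all sufficiently large $T$, no online algorithm has CR $e-c/\ln^2(T/L)$ for look-ahead $L$ simultaneously for all integers $1\le L\le T/R$. This holds even if the algorithm is randomized and knows $T$.*

*Proof:* Take $\delta\le1/R$ and $X$ from Lemma 7, with $\delta$ so small that $\gamma>0$ on $(0,1]$. Let $T\ge2R$, and suppose that such an algorithm exists.

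For $i=1,\dots,T$, let job $i$ have arrival $T-i+1$, deadline $T$, demand $X(i/T)-X((i-1)/T)$ and lead time $\lceil\delta i\rceil$. This sequence $J$ obeys look-ahead 1, so the algorithm must complete it.

In slot $t=T-u+1$, the announced jobs are those with $i+\lceil\delta i\rceil\ge u$. They satisfy $i\ge u/2$ and $i-1\ge u/(1+\delta)-2$. Hence $J(t)$ obeys look-ahead $\lceil\delta u/2\rceil\le T/R$. In slot $t$ the algorithm cannot distinguish $J$ from $J(t)$, so
$$\mathbb E\,E_t\le\gamma(u/T)\,\mathrm{OPT}(J(t))\le\frac{\gamma(u/T)}T\,\beta\Big(\frac1T\Big(\frac u{1+\delta}-2\Big)^+\Big).$$
As $T\to\infty$, the sum of the right-hand sides over $u$ tends to
$$\int_0^1\gamma(\xi)\,\beta\Big(\frac\xi{1+\delta}\Big)d\xi\le(1+\delta)\int_0^1\gamma\beta<X(1),$$
where the first inequality holds because $\gamma$ is decreasing. For large $T$, the expected energy supplied is thus less than the total demand, a contradiction. ∎

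### B. An Adaptive Online Algorithm

For $0<q\le1$, let $y(q)$ be the unique root $y>5$ of $e^y/y^5=500/q$. This function decreases in $q$, and $y(q)=\ln(1/q)+O(\ln\ln(1/q))$ as $q\to0$.

> **Algorithm 1: Adaptive EPS, in slot $t$**
>
> 1. For $0\le k<t$, let $P_t(k)$ be the largest number in $[0,1]$ for which the condition of Section II holds for all arrival slots $i\le t$ and all $j$.
> 2. Put $q_t=\frac1t\sum_{k=0}^{t-1}P_t(k)$.
> 3. Set $E_t=e\Big(1-\dfrac1{8\,y(q_t)^2}\Big)\mathrm{OPT}(J(t))$, and serve the earliest deadline first.

Step 1 uses only jobs that have already arrived. The algorithm needs neither $T$ nor $P$.

**Theorem 9.** *Adaptive EPS has the following two properties.*

1. *For every $T$ and $P$, its cost on a sequence $J$ obeying $P$ is at most $\big(e-e/(8\,y(m/T)^2)\big)\mathrm{OPT}(J)$. As $\Lambda\to\infty$, this factor is*
$$e-\frac e{8\Lambda^2}+O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big).$$
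2. *It meets all deadlines on every job sequence.*

*Proof:* If $J$ obeys $P$, then $P_t\ge P$. Since $P$ is nonincreasing, $q_t\ge m/T$. The first part now follows from $\mathrm{OPT}(J(t))\le\mathrm{OPT}(J)$ and (12).

For the second part we verify (F2) on an interval $[t_1,t_2]$ of length $n$. Let $x_u$ be the demand with arrival $t_2-u+1$ and deadline at most $t_2$, and let $X$ be the curve of $x$. For $w\in(0,n]$, put $u=\lceil w\rceil$ and $t=t_2-u+1$, and define
$$B(w)=\mathrm{OPT}(J(t)),\qquad q(w)=q_t,\qquad y_w=y(q_t).$$
Then $B\ge\beta$, and we must prove
$$X(n)\le e\int_0^n\Big(1-\frac1{8y_w^2}\Big)B(w)\,dw. \tag{13}$$

*Step 1: a weighted inequality.* The function $\omega(r)=4ne^{-r}\sqrt r$ decreases on $[1/2,\infty)$ and exceeds $n$ on $[1/2,3/2]$. For $r\ge3/2$,
$$\frac{\omega(r-1)}{|\omega'(r)|}=e\sqrt{1-(2r-1)^{-2}}\le e\Big(1-\frac1{8r^2}\Big).$$
Apply (4) with $v=\omega(r-1)$ and $w=\omega(r)$, and integrate over $r\ge3/2$. The left side telescopes to $X(n)$. Writing $r(w)$ for the inverse of $\omega$, we obtain
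$$X(n)\le e\int_0^n\Big(1-\frac1{8r(w)^2}\Big)\beta(w)\,dw. \tag{14}$$

*Step 2: times at which the factor is small.* Put
$$\Delta(w)=\frac1{4(r(w)+1)^3},\qquad \mathcal B=\{w\in(0,n]:y_w<r(w)+1\}.$$
Since $r^{-2}-(r+1)^{-2}\ge2(r+1)^{-3}$, outside $\mathcal B$ we have
$$\Big(1-\frac1{8y_w^2}\Big)B\ge\Big(1-\frac1{8r^2}\Big)\beta+\Delta B.$$
On $\mathcal B$, the left side is still at least $\Delta B$. Thus (13) follows from (14) once we show that
$$\int_{\mathcal B}\beta\le\int_0^n\Delta B. \tag{15}$$

*Step 3: charging these times to earlier slots.* Fix $w\in\mathcal B$, with $u$ and $t$ as above. Then $r(w)>4$, so $w<n/2$.

Let $0\le k\le n-u$. For each $i\ge u$, at least a fraction $P_t(k)$ of $x_i$ was announced by slot $t-k$. Hence $B(u+k)\ge P_t(k)\beta(u-1)$. Since $P_t$ is nonincreasing and $n-u+1\le t$, summing over $k$ gives
$$\sum_{v=u}^nB(v)\ge(n-u+1)\,q(w)\,\beta(w).$$
The interval $(w/2,n]$ covers at least half of $(v-1,v]$ for each integer $u\le v\le n$. Also $n-u+1\ge n/2$. Therefore
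$$\beta(w)\le\frac4{n\,q(w)}\int_{w/2}^nB(v)\,dv.$$
By Fubini's theorem, (15) holds if, for every $v\in(0,n]$,
$$\int_{\mathcal B\cap(0,2v]}\frac{4\,dw}{n\,q(w)}\le\Delta(v). \tag{16}$$

On $\mathcal B$, the definition of $y$ gives $1/q(w)\le e^{r+1}/(500(r+1)^5)$, where $r=r(w)$. We also have $|dw|\le4ne^{-r}\sqrt r\,dr$. Finally, $-(\ln\omega)'\ge2/3$ on $[3/2,\infty)$. So $w\le2v$ implies $r(v)\le r(w)+2$, and hence $r(w)+1\ge(r(v)+1)/2$. The left side of (16) is therefore at most
$$\frac{16e}{500}\int_{(r(v)+1)/2}^\infty s^{-4}\,ds=\frac{128e}{1500}\,(r(v)+1)^{-3}<\Delta(v).\qquad∎$$

**Remark 2.** By Corollary 6, the best constant $c$ in a guarantee $e-(c-o(1))/\Lambda^2$ is $e\pi^2/2$ when the profile is known. By Theorems 8 and 9, it is $e/8$ when one algorithm must serve all profiles. The two constants differ by the factor $4\pi^2$.

## VI. Discussion of the Optimal CR

### A. Nearly Complete Reservation

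Corollary 6 concerns profiles that reveal little of the future. For the opposite regime, define
$$\sigma=\frac1{T^2}\sum_{k=1}^{T-1}(T-k)\,(1-P(k)).$$

**Theorem 10.** *For every $T$ and $P$, we have $\eta^*\ge1/(1-\sigma)$. If $\sigma\le1/10$, then $\eta^*\le1+\sigma/(1-9\sigma)$. For look-ahead $L$ with $(2-\sqrt3)T\le L<T$,*
$$\eta^*=\frac{2T^2}{2T^2-(T-L)(T-L-1)}.$$

*Proof:* See Section VII-E. ∎

### B. Numerical Values

The table compares our closed-form bounds with values of $\eta^*$ reported in [1, Section V] for $T=144$.

| Profile | Bound proved here | Reported in [1] |
|---|---|---|
| No reservation | $2.31\le\eta^*\le2.42$ (Theorems 3 and 5) | 2.39 |
| $p=0.5$, $L=24$ | $\eta^*\ge1.74$ (Theorem 3) | 1.8185 |
| $p=0.6$, $L=72$ | $\eta^*\ge1.37$ (Theorem 10) | 1.39 |

We have not optimized the constants $C$, $9$ and $500$. At such a short horizon, the bound $\Phi(\Lambda+9)$ and the guarantee of Adaptive EPS are close to $e$. Their sharpness is asymptotic.

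## VII. Proofs

### A. Proof of Lemma 1

Fix $n$ and $x$. Let demand $x_u$ arrive in slot $n-u+1$ with deadline $n$, and give a fraction $P(k)-P(k+1)$ of it lead time $k$. This sequence $J$ obeys $P$. So does every $J(t)$, because it keeps the jobs of longest lead time from each arrival slot.

By (F1), $\mathrm{OPT}(J(t))=b_u$ for $t=n-u+1$. An algorithm with CR $\eta$ behaves identically on $J$ and $J(t)$ through slot $t$. Hence $\mathbb E\,E_t\le\eta b_u$. Since it completes $J$, we get $\sum x_u\le\eta\sum b_u$.

Conversely, let $\eta$ be at least the right side of (3), and let $J$ obey $P$. Given $[t_1,t_2]$, let $x_u$ be the demand with arrival $t_2-u+1\ge t_1$ and deadline at most $t_2$. By slot $t_2-u+1$, at least a fraction $P(u-i)$ of each $x_i$ has been announced. So $\mathrm{OPT}(J(t_2-u+1))\ge b_u$ by (F1).

EPS therefore supplies at least $\eta\sum b_u\ge\sum x_u$ on this interval, and (F2) shows that it meets all deadlines. Its cost is at most $\eta\,\mathrm{OPT}(J)$ because $J(t)\subseteq J$. ∎

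### B. Proof of Lemma 2

Here and in the next proof, given $\lambda$ and its angle $\theta$, we write
$$\eta=\Phi(\lambda),\qquad\kappa=\theta\cot\theta\in[0,1),\qquad N=\pi/\theta\ge2.$$
Thus $\kappa N=\lambda$. Direct differentiation shows that
$$F(z)=e^{-\kappa z}\,\frac{\sin(\theta(z+1))}{\sin\theta}\qquad\text{satisfies}\qquad\eta F'(z)=-F(z-1). \tag{17}$$
On $[-1,0]$, the function $F$ increases from 0 to 1.

*The delay equation.* Let $f=0$ on $(-\infty,-1)$ and $f=1$ on $[-1,0]$. Extend $f$ continuously to $z>0$ by $\eta f'(z)=-f(z-1)$. This equation also holds on $(-1,0)$. We claim that
$$F(z)=\int_{-1}^0F'(s)\,f(z-1-s)\,ds\qquad(z\ge-1).$$
Indeed, both sides are continuous, agree on $[-1,0]$, and satisfy (17) for $z>0$. So $F(z)$ is a weighted average of $f$ over $[z-1,z]$.

Since $F(N-1)=0$, the function $f$ has a first positive zero $Z\le N-1$. By the delay equation, $f$ strictly decreases on $[0,Z+1]$ and is nondecreasing on $[Z+1,Z+2]$. Hence
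$$F(z+1)\le f(z)\le F(z)\qquad(0\le z\le Z). \tag{18}$$
In particular $F(Z+1)\le0$, so $N-2\le Z\le N-1$. It follows that $[N-1,N]\subseteq[Z,Z+2]$, and therefore
$$f(Z+1)\le F(N)=-e^{-\lambda}=-A/T.$$

*The curve.* Put $W(z)=Tf(Z-z)$ for $-1\le z\le Z+1$. Then $W(-1)\le-A$, $W(0)=0$, and $W=T$ on $[Z,Z+1]$. On $(-1,Z)$, the function $W$ strictly increases and satisfies $\eta W'(z)=W(z+1)$. Define $X$ and $g$ on $[0,T]$ by $X(0)=0$ and
$$X'(W(z))=f(z-1),\qquad g(W(z))=f(z)\qquad(0\le z\le Z).$$
Extended as a constant beyond $T$, the curve $X$ is concave, and $X'\le1$.

Let $G=X\circ W$ on $[0,Z+1]$. Then
$$G(z+1)-G(z)=W(z+1)f(z)\qquad(0\le z\le Z). \tag{19}$$
To see this, note that both sides vanish at $Z$. Their derivatives agree almost everywhere, because
$$G'(z+1)=f(z)W'(z+1),\qquad G'(z)=f(z-1)W'(z)=-f'(z)W(z+1).$$

The number $f(z)$ is a supergradient of $X$ at $W(z+1)$. This includes the case $W(z+1)=T$, where $0\le f(z)\le f(Z-1)$. By concavity and (19), $X(v)\le G(z)+vf(z)$ for all $v\ge0$. Thus $\beta\le g$.

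Since $G=W$ on $[0,1]$, integrating (19) gives
$$X(T)=\int_Z^{Z+1}G=\int_0^1W+\int_0^ZW(z+1)f(z)\,dz=\eta\Big(-W(-1)+\int_0^Tg\Big).$$
This proves (8).

*The estimates.* Let $\lambda\ge6$. Then $\theta\le\pi/6$, $Z\ge4$ and $\kappa\ge\cos\theta>1/2$. For $0\le z\le Z$, put $h=\min\{z,Z-z\}$.

On $[0,\pi]$ we have $\sin s\ge\frac2\pi\min\{s,\pi-s\}$. The lower bound in (18) therefore gives
$$f(z)\ge e^{-\kappa(z+1)}\,h/\pi\qquad\text{if }h\ge2. \tag{20}$$
Next, $\sin(\theta(Z-z+1))=\sin(\theta(N-Z-1+z))\le\theta(z+1)$, and $Te^{-\kappa Z}\le e^2A$. The upper bound in (18) therefore gives
$$W(z)\le e^3A\,(z+1)e^{\kappa z}\le Ae^{2z+3}. \tag{21}$$

For (i), consider the piece $j\le z\le\min\{j+1,Z\}$, where $j\ge0$ is an integer. On this piece, $X'\le f(j-1)=O((j+1)e^{-\kappa j})$ by (18). By (21), the integral of $w^{-1/2}$ over the corresponding range of $w$ is $O(\sqrt{A(j+1)}\,e^{\kappa j/2})$. Since $\kappa>1/2$, the products sum to $O(\sqrt A)$.

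For (ii), let $e^7A\le w=W(z)\le e^{-4}T$. By (21), $z\ge2$. By (20), $f(2)>e^{-4}\ge f(Z-z)$, so $Z-z>2$. Thus $h\ge2$, and (20) gives
$$w\,g(w)=Tf(z)f(Z-z)\ge Te^{-\kappa(Z+2)}\frac{h^2}{\pi^2}\ge\frac{Ah^2}{e\pi^2}.$$
If $h=z$, then $\ln(w/A)\le2h+3$ by (21). If $h=Z-z$, then $\ln(T/w)=-\ln f(h)\le h+2$ by (20). In both cases $\mu(w)\le3.5h$. Since $3.5^2e\pi^2<330$, (ii) follows. ∎

### C. Proof of Lemma 4

For any $\lambda\ge0$, put
$$V(z)=-F(-z-1)=e^{\kappa(z+1)}\,\frac{\sin\theta z}{\sin\theta},\qquad Y=N-\frac32.$$
Then $\eta V'(z)=V(z+1)$, $V(0)=0$ and $\int_0^1V=\eta$. The function $V$ increases on $[0,N-1]$ and decreases to 0 on $[N-1,N]$. We first show that
$$V\ge e^\lambda/\sqrt2\quad\text{on }[Y,Y+1]. \tag{22}$$
With $c=\cos\theta$, the values of $2e^{-2\lambda}V^2$ at the two endpoints are $e^{-\kappa}(1+2c)^2/(1+c)$ and $e^\kappa/(1+c)$. Both are at least 1, because $c\le\kappa\le\pi c/2$ implies
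$$1+c\le e^\kappa\le1+(e-1)\kappa\le1+3c\le\frac{(1+2c)^2}{1+c}.$$

Now let $W\ge0$ be any continuous function on $[0,Y+1]$ with $W\ge n$ on $[Y,Y+1]$. By (4),
$$\begin{aligned}X(n)&=\int_0^1X(W(z))\,dz+\int_0^Y\big(X(W(z+1))-X(W(z))\big)\,dz\\&\le M\int_0^1W+\int_0^YW(z+1)\,\beta(W(z))\,dz.\end{aligned} \tag{23}$$

*(a)* Take $e^\lambda=\sqrt2\,n/\alpha$ and $W=\alpha V$. By (22), inequality (23) applies. Since $W(z+1)=\eta W'(z)$, its right side equals $\eta(\alpha M+\int\beta)$.

*(b)* Take
$$\alpha=\frac{pL}{2000D^2},\qquad\varepsilon=\frac\alpha p\le\frac L2,\qquad e^\lambda=\frac{3n}\alpha\ge6000.$$
Let $z_1\in(1,Y)$ satisfy $\alpha V(z_1)=L/2$. It exists by (22), since $V(1)\le2e^2<1000\le L/(2\alpha)$. Define
$$W(z)=\alpha V(z)-\varepsilon\,V(z-z_1)\,\mathbf 1_{z\ge z_1}.$$
We claim that $W\ge\alpha V/2$ on $[0,Y+1]$.

Put $d=\sin(\theta z_1)/\sin\theta\ge1$. Then
$$V(z_1)=d\,e^{\kappa(z_1+1)}=\frac{1000D^2}p=\frac{e^\lambda L}{6n}. \tag{24}$$
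Since $\lambda\ge\ln6000$, we have $\cos\theta\ge0.94$. Therefore
$$0.94\,d\le\frac{\kappa\sin(\theta z_1)}\theta\le\kappa\min\{z_1,\ N-z_1\}.$$
There are two cases.

* If $D=1+\ln(1/p)$, then (24) gives $\kappa z_1\le\ln1000+2\ln D+D-1\le7D$.
* If $D=1+\ln(n/L)$, then (24) gives $\kappa(N-z_1)=\kappa+\ln d+\ln(6n/L)\le D+\ln6+d/e$.

In both cases $d\le8D$. For $z_1\le z\le Y+1=N-\frac12$, we have $-\cot\theta z\le\cot(\theta/2)\le2/\sin\theta$. Using (24) again,
$$\frac{V(z-z_1)}{V(z)}=e^{-\kappa z_1}\big(\cos\theta z_1-\sin\theta z_1\cot\theta z\big)\le\frac{e\,d\,p}{1000D^2}\,(1+2d)\le\frac p2.$$
This proves the claim. With (22), it shows that (23) applies to $W$.

We have $W=\alpha V$ on $[0,1]$. For almost every $z\in(0,Y)$,
$$W(z+1)=\eta W'(z)-\varepsilon\,V(z+1-z_1)\,\mathbf 1_{z_1-1<z<z_1}.$$
On $(z_1-1,z_1)$ we have $W\le L/2$, so $\beta(W)\ge\beta(L/2)$. Also $\int_0^Y\beta(W)W'=\int_0^{W(Y)}\beta$, whether or not $W$ is monotone. Hence (23) gives
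$$X(n)\le\eta\Big(\int_0^n\beta+\varepsilon\big(pM-\beta(L/2)\big)\Big).$$
The integrand in (b) is at least $\beta(w)$ everywhere. On $(L/2,L/2+\varepsilon)$ it is at least $pM\ge\beta(w)+pM-\beta(L/2)$. This proves (b). ∎

### D. Proof of Lemma 7

Hardy's inequality $\int_0^\infty\varphi^2/s^2\le4\int_0^\infty\varphi'^2$ holds for smooth $\varphi$ with compact support in $(0,\infty)$, and the constant 4 is best possible [12]. Since $c>e/8$, we can fix such a $\varphi$, supported in some $[s_1,s_2]$ with $s_1>0$, for which
$$\frac ce\int\frac{\varphi^2}{s^2}>\frac12\int\varphi'^2. \tag{25}$$
Extend $\varphi$ by zero and put $\psi=\varphi^2$. Implied constants in this proof may depend on $\varphi$ and $c$. For large $S$, let $\delta=S^{-3}$ and
$$X(w)=\int_0^w\psi\Big(\frac{\ln(1/v)}S\Big)\frac{dv}v.$$
Then $X(1)=S\int\psi$. With $w=e^{-Ss}$, put
$$H(s)=w\beta(w)=\sup_{t>0}\ e^{-t}\int_0^t\psi(s-\tau/S)\,d\tau.$$
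Thus $\int_0^1\beta=S\int_0^\infty H$.

For $s>s_2+1$, only $t\ge S(s-s_2)$ contributes to the supremum. The integral of $H$ over this range is therefore exponentially small in $S$.

For $0\le s\le s_2+1$, Taylor's theorem and the boundedness of $t^4e^{-t}$ give
$$eH(s)\le\psi-\frac{\psi'}{2S}+\frac{\psi''}{6S^2}+\frac{Q_S(s)}{S^2}+O(S^{-3}),$$
where, with $A_j(t)=t^je^{1-t}-1$,
$$Q_S(s)=\sup_{t>0}\Big\{S^2\varphi^2A_1(t)-S\varphi\varphi'A_2(t)+\tfrac16\psi''A_3(t)\Big\}\ge0.$$

The functions $A_j$ are bounded and vanish at $t=1$. Outside any neighborhood of 1, $A_1$ is negative and bounded away from zero. As $t\to1$, we have $A_1\sim-(t-1)^2/2$ and $A_2\sim t-1$.

For $t\ne1$, the first two terms in the braces sum to at most $\varphi'^2A_2^2/(4|A_1|)$. This quantity is bounded and tends to $\varphi'^2/2$ as $t\to1$. In particular, $Q_S$ is bounded uniformly in $S$ and $s$. We now consider two cases.

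* If $\varphi(s)\ne0$, the expression in braces tends to $-\infty$ uniformly outside any neighborhood of $t=1$. Hence $\limsup_SQ_S(s)\le\varphi'(s)^2/2$.
* At almost every zero of $\varphi$, we have $\varphi'=\psi''=0$, and so $Q_S=0$.

By the reverse Fatou lemma and $\int\psi'=\int\psi''=0$,
$$e\int_0^1\beta\le S\int\psi+\frac1{2S}\int\varphi'^2+o(1/S). \tag{26}$$

On the other hand, the choice $t=1$ gives $eH(s)\ge\psi(s)-O(1/S)$. Also $\ln(2/(\delta w))=Ss+O(\ln S)$. Keeping only the range $s_1\le s\le s_2$, we obtain
$$\int_0^1\frac{c\,\beta(w)\,dw}{\ln^2(2/(\delta w))}\ge\frac c{eS}\int\frac{\varphi^2}{s^2}-o(1/S). \tag{27}$$
By (25)–(27), $\int\gamma\beta\le X(1)-c'/S$ for some $c'>0$ and all large $S$. Since $\delta X(1)=O(S^{-2})$, the lemma follows. ∎

### E. Proof of Theorem 10

For $n\le T$, put
$$\sigma_n=\frac1{n^2}\sum_{u=1}^n\mathbb E(u-1-\ell)^+=\frac12\,\mathbb E\Big[\Big(1-\frac\ell n\Big)^+\Big(1-\frac{\ell+1}n\Big)^+\Big].$$
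This is nondecreasing in $n$, and $\sigma_T=\sigma$.

Take $n=T$ and $x\equiv1$. Since $P(u-i)$ is nondecreasing in $i$, the maximum in (2) is attained at $v=T$. By (5), $\sum_ub_u=T(1-\sigma)$. This proves the lower bound.

For the upper bounds, suppose that an integer $1\le j\le T$ satisfies $\rho:=P(j-1)>0$ and $j\rho\ge\sigma T$. Fix $n\le T$ and $x$, and let $X$ be the curve of $x$. Put $\tau=n\sigma/\rho$, so that $\tau\le\min\{j,n\}$.

By (6), $b_{\lceil w\rceil}\ge\rho M$ for $0<w\le\tau$. By (5) with $v=n$, and since $X(w)\le Mw$, every $u$ satisfies
$$b_u\ge\frac{X(n)}n-\frac Mn\,\mathbb E(u-1-\ell)^+.$$
Integrate the first bound over $(0,\tau]$ and the second over $(\tau,n]$. This gives
$$\sum_ub_u\ge\tau\rho M+\Big(1-\frac\tau n\Big)X(n)-Mn\sigma_n\ge\Big(1-\frac\sigma\rho\Big)X(n).$$
Thus $1/\eta^*\ge1-\sigma/\rho$.

If $\sigma\le1/10$, take $j=\lceil T/2\rceil$. The terms with $k\ge j-1$ in the definition of $\sigma$ show that $1-\rho\le8\sigma$. Hence $\rho\ge1/5$ and $j\rho\ge\sigma T$. We obtain $\eta^*\le(1-8\sigma)/(1-9\sigma)$, as claimed.

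For look-ahead $L$, we have $\sigma=(T-L)(T-L-1)/(2T^2)$. Take $j=L+1$, so that $\rho=1$. The condition $j\ge\sigma T$ holds when $L\ge(2-\sqrt3)T$, and then the upper and lower bounds coincide. ∎

## VIII. Conclusion

We have determined the asymptotic value of reservations in peak-minimizing EV charging without per-vehicle rate limits. When the effective lead time is short relative to the horizon, a known profile lowers the optimal CR below $e$ by $(1+o(1))\,e\pi^2/(2\Lambda^2)$. An algorithm that must serve all profiles at once can secure the constant $e/8$ in place of $e\pi^2/2$, and no larger one, while meeting every deadline. When reservation is nearly complete, the optimal CR is $1+\sigma+O(\sigma^2)$. Between these regimes, we have an exact formula only for long, precise look-ahead. For other profiles there, the exact value still requires solving (3).
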